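# How Fine Must the Weight Lattice Be? A Runtime Threshold for Tchebycheff Subproblems of a Basic MOEA/D on mLOTZ and mCOCZ

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-objective evolutionary algorithm based on decomposition (MOEA/D) usually takes its weight vectors from a simplex lattice with $H$ divisions. This paper shows that $H$ decides whether a typical Tchebycheff subproblem is solved in polynomial time. We analyze a basic MOEA/D with one-bit mutation and neighbor size one on mLOTZ and mCOCZ, with $n$ bits, $m$ objectives, positive weights and $H\ge 2m$. Let $\alpha=3/4$ for mLOTZ and $\alpha=1/2$ for mCOCZ, let $M=m^\alpha/\ln n$, and suppose that $(\ln n)^{1/\alpha+\delta}\le m\le n^{1-\delta}$ for a constant $\delta>0$. We prove that there is a threshold at
$$\ln\frac Hm=(1+o(1))\,\frac{\ln M\cdot\ln\ln n}{\ln\ln M}.$$
Below it, almost every subproblem needs super-polynomial runtime. Above it, almost every subproblem is solved in expected runtime at most $n^{2+o(1)}$. The threshold is governed by the density of integers without large prime factors. For polylogarithmic $m$ in this range, it exceeds every polynomial in $m$.

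## 1 Introduction

Many-objective optimization problems (MaOPs) have four or more conflicting objectives. MOEA/D [Zhang and Li, 2007] handles them by solving one scalar subproblem for each weight vector in a given set, and the Tchebycheff (TCH) approach is a standard way to define these subproblems. The weight vectors commonly come from the simplex lattice [Das and Dennis, 1998], in which every weight is a multiple of $1/H$. The number of divisions $H$ is normally chosen to control the number and spacing of the subproblems.

Runtime analysis of MOEA/D began with Li *et al.* [2016]. Recent studies address gaps between subproblem optima [Doerr *et al.*, 2024], weighted sums [Zhang *et al.*, 2026], solution exchange [Doerr *et al.*, 2026a], dynamic weights [Doerr *et al.*, 2026b] and approximation [Tu *et al.*, 2026], all on bi-objective benchmarks. Do *et al.* [2023] allow more objectives but use weighted sums.

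The closest work is that of Huang *et al.* [2021], who studied a basic MOEA/D on mLOTZ and mCOCZ with variable $m$. For a TCH subproblem they gave the bounds $\Omega(n^2/m)$ and $O(n^2m^{m/2-2})$ on mLOTZ, and $\Omega(n\log n)$ and $O(n^{m/2+1}/m)$ on mCOCZ. They traced the large upper bounds to plateaus on which several weighted objectives attain the maximum together. Their bounds do not depend on the weights, and they leave open whether a typical subproblem is easy or hard.

This paper asks how fine the lattice must be for a typical TCH subproblem to be easy. To our knowledge, this question has not been studied. We keep the setting of Huang *et al.*: one-bit mutation, neighbor size one, positive weights and the ideal reference point. Put $\alpha=3/4$ for mLOTZ and $\alpha=1/2$ for mCOCZ, and define
$$M=\frac{m^\alpha}{\ln n},\qquad \Lambda=\frac{\ln M\cdot \ln\ln n}{\ln\ln M}.$$
We assume that, for a constant $\delta\in(0,1)$,
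$$(\ln n)^{1/\alpha+\delta}\le m\le n^{1-\delta}\qquad\text{and}\qquad H\ge 2m. \tag{1}$$

Theorems 1 and 2 show that the following holds for a $1-o(1)$ fraction of the weight vectors.

- If $\ln(H/m)\le(1-\delta)\Lambda$, the runtime is at least $n^{M^{\delta/4}}$ with probability $1-o(1)$.
- If $\ln(H/m)\ge(1+\delta)\Lambda$, the expected runtime is at most $n^{2+o(1)}$.

The resulting critical values of $H$ are as follows, for constants $0<c<1$ and $A>2$.

| Number of objectives | mLOTZ | mCOCZ |
|---|---|---|
| $m=\Theta(n^c)$ | $m^{7/4+o(1)}$ | $m^{3/2+o(1)}$ |
| $m=\Theta(e^{(\ln n)^c})$ | $m^{1+3/(4c)+o(1)}$ | $m^{1+1/(2c)+o(1)}$ |
| $m=\Theta((\ln n)^A)$ | $m^{\Theta(\ln m/\ln\ln m)}$ | $m^{\Theta(\ln m/\ln\ln m)}$ |

Equal weights do not explain the last row. There, even for $H=m^{100}$, almost every weight vector has pairwise distinct entries and is still hard. The obstacle is a single fitness value with very many divisors, at which many different weights tie. Theorem 3 confirms that the cause is arithmetic. Under (1), almost every weight vector is close to an easy one whose numerators are primes and whose denominator is only about $m^2\ln^2m$.

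## 2 Preliminaries

### 2.1 Analyzed Problems

Both problems are due to Laumanns *et al.* [2004]. They maximize an even number $m$ of objectives $f_1,\dots,f_m$ over $\{0,1\}^n$.

**Definition 1** (mLOTZ). *The string is divided into $m/2$ components of length $L=2n/m$. The objective $f_{2j-1}$ counts the leading 1-bits of component $j$, and $f_{2j}$ counts its trailing 0-bits.*

**Definition 2** (mCOCZ). *The first $n/2$ bits form the cooperative part. The other bits are divided into $m/2$ components of length $L=n/m$. Let $a_0$ and $a_j$ be the numbers of 0-bits in the cooperative part and in component $j$. Then $f_{2j-1}=n/2-a_0+L-a_j$ and $f_{2j}=n/2-a_0+a_j$.*

The *deficit* of objective $i$ is $D_i(x)=z_i^*-f_i(x)$, where $z_i^*=\max f_i$. For mCOCZ,
$$D_{2j-1}=a_0+a_j,\qquad D_{2j}=a_0+L-a_j.$$
In both problems $D_{2j-1}+D_{2j}\ge L$. Moreover, any deficit pairs $(a,L-a)$ with $a\in\{0,\dots,L\}$, one for each component, can be attained simultaneously.

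### 2.2 Decomposition Approach and Weight Vectors

Let $\mathcal W$ be the set of vectors of $m$ positive integers with sum $H$. A vector $w\in\mathcal W$ represents the lattice weight vector $\lambda=w/H$. After multiplication by $H$, its TCH subproblem is
$$\min\ g(x)=\max_{1\le i\le m}w_iD_i(x).$$
Let $v^*=\min g$. The set of *levels* is
$$V=\{w_id:\ 1\le i\le m,\ d\in\{1,\dots,L\},\ w_id>v^*\},$$
so $|V|\le mL\le2n$. Objective $i$ is *tied at* $v$ if $v/w_i\in\{1,\dots,L\}$, and $k(v)$ denotes the number of such objectives. A component is tied at $v$ if at least one of its objectives is.

### 2.3 Analyzed Algorithm

With neighbor size one, the subproblems in the MOEA/D of Huang *et al.* [2021] evolve independently, and the archive does not affect them. Each of them runs Algorithm 1.

> **Algorithm 1** One subproblem of the basic MOEA/D
>
> 1. Choose $x\in\{0,1\}^n$ uniformly at random.
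> 2. In each generation, create $y$ by flipping one uniformly chosen bit of $x$. If $g(y)\le g(x)$, replace $x$ by $y$.

The runtime $\tau(w)$ is the number of generations until $g(x)=v^*$. The set $\mathcal W$ is exponentially large in $m$, so an algorithm would use only a sample of it. Our statements about a $1-o(1)$ fraction of $\mathcal W$ also describe the expected fraction in a uniform sample.

## 3 Runtime Analysis

We assume (1) throughout and take $n$ sufficiently large. Implicit constants may depend on $\delta$, and "w.h.p." means with probability $1-o(1)$. Put $\beta=1-\alpha$ and $\varepsilon=\delta^2/200$. Assumption (1) gives $L\ge n^\delta$, $\ln n\le m$ and
$$m^{\delta/6}\le M\le m,\qquad m^{\varepsilon}\le M^{0.03\delta},\qquad \ln M\le\Lambda\le\ln^2m. \tag{2}$$

The outline is as follows. For a typical $w$, only about $m^\alpha$ weights are large enough to constrain the search. A level is hard when many more than $\ln n$ of them divide it. So the question is whether some level is divisible by much more than a $1/M$ fraction of the possible values of these weights.

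### 3.1 Analysis on Divisors

An integer is *$y$-smooth* if it has no prime factor above $y$. Let $\Psi(x,y)$ count the $y$-smooth integers in $[1,x]$.

**Fact 1** ([Canfield *et al.*, 1983], Theorem 3.1 and its corollary). *As $u\to\infty$, we have $\Psi(x,x^{1/u})\ge x\,u^{-(1+o(1))u}$ uniformly in $x\ge1$. For each fixed $\eta>0$, we have $\Psi(x,x^{1/u})= x\,u^{-(1+o(1))u}$ uniformly in the range $u\le(1-\eta)\ln x/\ln\ln x$.*

Note that $u=c\ln M/\ln\ln M$, with a constant $c>0$, gives $u^u=M^{c+o(1)}$.

**Lemma 1.** *If $e^{(1+\delta)\Lambda}\le x\le n^4$, then every positive integer $v\le n^5$ has at most $xM^{-1-\delta/2}$ divisors in $[1,x]$.*

*Proof.* We use the standard comparison with smooth numbers. Let $y=(\ln n)^{1+\delta/4}$. The integer $v$ has at most $5\log_2n$ prime factors, which is less than the number of primes up to $y$. Replace the $i$-th smallest prime factor of $v$ by the $i$-th prime, for every $i$. This maps the divisors of $v$ in $[1,x]$ injectively to $y$-smooth integers in $[1,x]$.

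For $u=\ln x/\ln y$ we have
$$\frac{1+\delta}{1+\delta/4}\cdot\frac{\ln M}{\ln\ln M}\le u\le\Big(1-\frac\delta{10}\Big)\frac{\ln x}{\ln\ln x}.$$
Since $(1+\delta)/(1+\delta/4)>1+\delta/2$, Fact 1 gives the claim. □

**Lemma 2.** *Let $X\to\infty$ with $\ln X\le(1-\delta+o(1))\Lambda$. Then some positive integer $q\le Xn^{o(1)}$ has at least $XM^{-1+\delta/2}$ divisors in $[X,(1+\varepsilon)X]$.*

*Proof.* Put $x=\varepsilon X/3$, $y=\ln n/\ln\ln n$ and $\rho=M^{-1+3\delta/4}$. For $u=(1-7\delta/8)\ln M/\ln\ln M$ we have $x^{1/u}\le y$. Hence Fact 1 gives $\Psi(x,y)\ge\rho x$.

Let $K=1+\lceil8/\delta\rceil$ and $B=\lceil(2/\rho)^{1/(K-1)}\rceil\le M^{\delta/8+o(1)}$. Write each of these smooth integers as $ab^K$, where $a$ is not divisible by the $K$-th power of any prime. The number of them with $b>B$ is at most
$$\sum_{b>B}x/b^K\le x/B^{K-1}\le\rho x/2.$$

Cover $[1,x]$ by $O(\ln X)=M^{o(1)}$ intervals $[Z,(1+\varepsilon/3)Z]$ with $Z\le x$. By the pigeonhole principle, there is a set $\mathcal A$ of $y$-smooth integers, all with the same $b$ and in the same interval, such that
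$$|\mathcal A|\ge\frac{\rho x}{2BM^{o(1)}}\ge XM^{-1+\delta/2}.$$

Let $c=\lceil X/Z\rceil$. Then $X\le cZ\le(1+\varepsilon/3)X$, so $c\mathcal A\subseteq[X,(1+\varepsilon)X]$. Every element of $c\mathcal A$ divides
$$q=cb^K\prod_{\ell\le y,\ \ell\text{ prime}}\ell^{K-1}.$$
The factor $cb^K$ divides an element of $c\mathcal A$, so it is at most $2X$. The product over primes is at most $4^{Ky}=n^{o(1)}$. □

### 3.2 Analysis on Weight Vectors

Let $p=m/H\le1/2$. In the *independent model*, the weights are independent with $\Pr(w_i=a)=p(1-p)^{a-1}$ for $a\ge1$. Conditioning on their sum being $H$ gives the uniform distribution on $\mathcal W$.

Define the scale $s$ by $(1-p)^s=1/m$. Then $\frac12\ln m\le ps\le\ln m$. In the independent model, for integers $a\ge1$ and reals $\xi\ge0$,
$$pm^{-a/s}\le\Pr(w_i=a)\le2pm^{-a/s},\qquad m^{-\xi}\le\Pr(w_i>\xi s)\le2m^{-\xi}. \tag{3}$$

**Lemma 3.** *If an event depends on a fixed set of at most $2m/3$ weights, then its probability for uniform $w\in\mathcal W$ is at most a constant times its probability in the independent model.*

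*Proof.* Let $\Sigma_r$ be the sum of $r$ independent weights. The likelihood ratio is at most $\max_x\Pr(\Sigma_r=x)/\Pr(\Sigma_m=H)$ for some $r\ge m/3$. By Stirling's formula,
$$\Pr(\Sigma_m=H)=p\Pr(\mathrm{Bin}(H,p)=m)=\Omega(p/\sqrt m).$$
Also $\Pr(\Sigma_r=x)=p\Pr(\mathrm{Bin}(x-1,p)=r-1)$. If $(x-1)p\ge r/2$, this binomial distribution has variance at least $r/4$, so its point probabilities are $O(1/\sqrt r)$. Otherwise Chebyshev's inequality bounds its probability at $r-1$ by $O(1/r)$. The ratio is $O(1)$ in both cases. □

We split the components into two *halves* of sizes $\lfloor m/4\rfloor$ and $\lceil m/4\rceil$. Lemma 3 applies to each half. Call $w$ *regular* if

- (R1) $\max_iw_i\ge(1-\varepsilon)s$;
- (R2) $w_{2j-1}+w_{2j}\le(1+\varepsilon/2)s$ for every $j$;
- (R3) some component has both weights at least $(1-\varepsilon)s/2$.

**Lemma 4.** *A uniform $w\in\mathcal W$ is regular w.h.p. Every regular $w$ satisfies*
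$$(1-\varepsilon)\frac{sL}4\le v^*<(1+\varepsilon)\frac{sL}4\qquad\text{and}\qquad v^*\ge\frac L5\max_iw_i. \tag{4}$$

*Proof.* In the independent model, a component witnesses (R1) with probability at least $m^{-1+\varepsilon}$ by (3), and the same holds for (R3). So the first half contains both witnesses w.h.p. Next,
$$\Pr(w_{2j-1}+w_{2j}>\xi s)=\Pr(\mathrm{Bin}(\lfloor\xi s\rfloor,p)\le1)=O(m^{-\xi}\ln m)$$
for $\xi=1+\varepsilon/2$. A union bound gives (R2) in each half w.h.p. Lemma 3 transfers these statements to $\mathcal W$.

The component in (R3) always has a deficit of at least $L/2$, so $v^*\ge(1-\varepsilon)sL/4$. With (R2), this also gives the last inequality of (4).

For the upper bound, give a component with weights $\omega,\omega'$ the deficits $(a,L-a)$, where $a=\lceil L\omega'/(\omega+\omega')\rceil$. Both weighted deficits are then at most
$$\frac{L\omega\omega'}{\omega+\omega'}+\omega\le(\omega+\omega')\Big(\frac L4+1\Big)<(1+\varepsilon)\frac{sL}4.\qquad\square$$

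A component is *heavy* if one of its weights exceeds $(\beta-\varepsilon)s$. Let $h(v)$ be the number of heavy components tied at $v$.

**Lemma 5.** *If $\ln(H/m)\ge(1+\delta)\Lambda$, then a uniform $w\in\mathcal W$ satisfies $\sum_{v\in V}11^{h(v)}\le n^{1+o(1)}$ w.h.p.*

*Proof.* For a positive integer $v$, let $h_1(v)$ count the components of the first half that are heavy, are tied at $v$, and have both weights at most $2s$. Define $h_2(v)$ likewise for the second half.

In the independent model, $h_1(v)$ is binomial. Its mean $\mu_v$ satisfies $\sum_v\mu_v\le mL\le2n$. By (3), the probability that $w_i=a$ and that its component is heavy is at most $2pm^{-\beta+\varepsilon}$. Indeed, either $a>(\beta-\varepsilon)s$, or the other weight of the component must exceed this value. Hence
$$\mu_v\le2pm^{\alpha+\varepsilon}N_v,$$
where $N_v$ counts the integers $a\le2s$ with $v/a\in\{1,\dots,L\}$.

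If $s\ge n^3$, then $N_v\le L$ gives $\mu_v=o(1)$. Otherwise $N_v=0$ for $v>n^5$, and Lemma 1 applies with $x=2s\ge H/m$. By (2),
$$\mu_v\le4(\ln m)\,m^\varepsilon M^{-\delta/2}\ln n=o(\ln n).$$
These bounds are uniform in $v$. Using $e^z-1\le ze^z$, we obtain in both cases
$$\mathrm E\sum_{v\ge1}\big(121^{h_1(v)}-1\big)\le\sum_{v\ge1}\big(e^{120\mu_v}-1\big)\le n^{o(1)}\sum_{v\ge1}\mu_v\le n^{1+o(1)}.$$

By Markov's inequality and Lemma 3, the sum on the left is at most $n^{1+o(1)}$ w.h.p. on $\mathcal W$. The same holds for $h_2$. For regular $w$ we have $h=h_1+h_2$, so
$$11^{h(v)}\le1+(121^{h_1(v)}-1)+(121^{h_2(v)}-1).$$
Summing over the at most $2n$ levels proves the claim. □

**Lemma 6.** *Let $\ln(H/m)\le(1-\delta)\Lambda$ and $X=(1+4\varepsilon)\beta s$. For a uniform $w\in\mathcal W$, w.h.p. there are an integer $v$ and a set $S$ of components such that*

1. *$v^*<v\le(1+2\varepsilon)sL/4$ and $|S|\ge M^{\delta/3}\ln n$;*
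2. *for every $j\in S$, the weight $w_{2j-1}$ lies in $[X,(1+\varepsilon)X]$ and divides $v$.*

*Proof.* We have $X\to\infty$ and $\ln X\le\ln(H/m)+\ln\ln m$, so Lemma 2 applies. Since $L\ge n^\delta$, its integer $q$ is at most $\varepsilon sL/4$. Fix a multiple $v$ of $q$ in $[(1+\varepsilon)sL/4,\ (1+2\varepsilon)sL/4]$. By Lemma 4, $v>v^*$ w.h.p.

Let $S$ consist of the components of the first half that have property 2. In the independent model, $|S|$ is binomial. Note that $(1+\varepsilon)X/s\le\beta+3\varepsilon$ and $pX\ge1$. By (2) and (3), the mean of $|S|$ is therefore at least
$$\lfloor m/4\rfloor\cdot XM^{-1+\delta/2}\cdot pm^{-\beta-3\varepsilon}\ \ge\ \tfrac15M^{0.41\delta}\ln n\ \ge\ 2M^{\delta/3}\ln n.$$
A Chernoff bound and Lemma 3 finish the proof. □

### 3.3 Analysis on mLOTZ

On mLOTZ, a subproblem is a sequence of Needle problems [Garnier *et al.*, 1999], much like the BlockLeadingOnes function analyzed by Doerr and Kelley [2023]. The uniformity argument below is the classical one for LeadingOnes [Droste *et al.*, 2002].

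**Lemma 7.** *For mLOTZ and any positive integer weights, $\mathrm E\,\tau(w)\le n\sum_{v\in V}2^{k(v)}$. Moreover, $\Pr(\tau(w)\le t)\le(t+1)2^{-k(v)}$ for all $v\in V$ and $t\ge0$.*

*Proof.* For $v\in V$, the condition $g\le v$ prescribes a prefix of 1-bits and a suffix of 0-bits in each component. It thus defines a subcube $C_v$. The condition $g<v$ prescribes one more bit for each objective tied at $v$. Since $v>v^*$, these prescriptions are consistent, so they concern $k(v)$ distinct free bits of $C_v$.

Phase $v$ lasts from the first time that $g\le v$ to the first time that $g<v$, and may be empty. The phases partition the run. During phase $v$, a flip is accepted exactly when it hits a free bit of $C_v$.

Each phase starts from the uniform distribution on its subcube. This is clear for the largest level, whose subcube is $\{0,1\}^n$. For the induction step, note that the length of phase $v$ depends only on the mutation positions and on the starting values of its $k(v)$ new bits. Given these, the other free bits remain uniform.

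In phase $v$, the $k=k(v)$ new bits therefore perform a stationary random walk on $\{0,1\}^k$ until they hit one target point. A union bound over time gives the tail estimate.

This walk has eigenvalues $1-2j/n$ with multiplicities $\binom kj$. The eigentime identity [Levin and Peres, 2017, Chapter 12] states that the expected time to hit a target drawn from the stationary distribution is $\sum1/(1-\theta)$, taken over the eigenvalues $\theta\ne1$. By symmetry, the expected length of the phase is $\sum_{j=1}^k\binom kj\frac n{2j}\le n2^k$. □

Lemmas 4–7 together yield the first threshold.

**Theorem 1.** *Consider Algorithm 1 on mLOTZ, and assume (1) with $\alpha=3/4$.*

1. *If $\ln(H/m)\le(1-\delta)\Lambda$, then for a $1-o(1)$ fraction of $w\in\mathcal W$ we have $\tau(w)\ge n^{M^{\delta/4}}$ w.h.p.*
2. *If $\ln(H/m)\ge(1+\delta)\Lambda$, then for a $1-o(1)$ fraction of $w\in\mathcal W$ we have $\mathrm E\,\tau(w)\le n^{2+o(1)}$.*

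*Proof.* For part 1, take $v$ and $S$ from Lemma 6. Since $\beta=1/4$, we have $v/w_{2j-1}\le v/X\le L$ for $j\in S$. Thus $v\in V$ and $k(v)\ge M^{\delta/3}\ln n$. Lemma 7 gives $\tau(w)\ge2^{k(v)/2}\ge n^{M^{\delta/4}}$ w.h.p.

For part 2, let $w$ be regular. By (4), an objective tied at $v\in V$ has weight at least $v/L>(1-\varepsilon)s/4$, so its component is heavy. Hence $2^{k(v)}\le4^{h(v)}$, and Lemmas 5 and 7 apply. □

### 3.4 Analysis on mCOCZ

Flipping a cooperative bit changes all deficits by one in the same direction. Such a flip is therefore accepted exactly when it decreases $a_0$.

**Lemma 8.** *For mCOCZ and any positive integer weights with $v^*\ge\frac L5\max_iw_i$,*
$$\mathrm E\,\tau(w)\le O(n\log n)\Big(1+\sum_{v\in V}11^{k(v)}\Big).$$
*For regular $w$, the same bound holds with $h(v)$ in place of $k(v)$.*

*Proof.* We have $a_0=0$ after $O(n\log n)$ expected generations. From then on, $g$ takes values in $V\cup\{v^*\}$. Fix $v\in V$, let
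$$I_j=\{a\in\{0,\dots,L\}:\ w_{2j-1}a\le v,\ w_{2j}(L-a)\le v\},$$
and define $I_j'$ in the same way with strict inequalities. Both are nonempty intervals because $v>v^*$.

While $g=v$, the vector $(a_1,\dots,a_{m/2})$ follows a Markov chain $P$ on $\prod_jI_j$. Coordinate $j$ goes up with probability $(L-a_j)/n$ and down with probability $a_j/n$, and moves that leave $I_j$ are rejected. This chain is reversible. Its stationary law $\pi$ is the product of the distributions $\mathrm{Bin}(L,1/2)$ conditioned on $I_j$. The level is left when the chain hits $G=\prod_jI_j'$.

We apply path coupling [Bubley and Dyer, 1997]. Take two states that differ only in coordinate $j$, where they have values $a$ and $a+1$. Move all other coordinates identically, and move coordinate $j$ in at most one copy per step. A rejection can only prevent the copies from moving apart. The expected change of their $\ell_1$ distance is thus at most
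$$\frac{(L-a-1)-(a+1)-(L-a)+a}n=-\frac2n.$$
The diameter is at most $n/2$. So after $t=\lceil\frac n2\ln n\rceil$ steps, the laws from any two starting states have total variation distance at most $1/2$. Reversibility and the Cauchy–Schwarz inequality give
$$\frac{P^{2t}(x,y)}{\pi(y)}=\sum_z\frac{P^t(x,z)P^t(y,z)}{\pi(z)}\ge\Big(\sum_z\min\{P^t(x,z),P^t(y,z)\}\Big)^2\ge\frac14.$$
The expected time at level $v$ is therefore at most $8t/\pi(G)$.

Now $1/\pi(G)=\prod_jR_j$, where $R_j$ is the ratio of the binomial masses of $I_j$ and $I'_j$. If component $j$ is not tied at $v$, then $R_j=1$. Otherwise $I_j\setminus I_j'$ consists of at most two endpoints. Each corresponds to a deficit $d=v/w_i\ge L/5$ and has $(L-d+1)/d\le5$ times the mass of its neighbor in $I_j'$. Hence $R_j\le11$, which proves the first claim.

Finally, let $w$ be regular and let component $j$ not be heavy. Its weights are at most $(1-2\varepsilon)s/2$, so by (4) the interval $I_j'$ contains every $a$ with $|a-L/2|\le\varepsilon L/2$. Hoeffding's inequality gives $R_j\le(1-2e^{-\varepsilon^2L/2})^{-1}$. The product of all these factors is $1+o(1)$. □

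The lower bound needs more work. A flip in the cooperative part improves all objectives at once and could carry the algorithm past the hard level. We will show that the cooperative part is finished before that level is reached, by comparing the components with independent queues.

Let $\nu=1/2-\varepsilon/4$. A *queue* $Q$ is a continuous-time chain on $\{0,1,\dots\}$. It increases by one at rate $\nu$ (an *arrival*) and, when positive, decreases by one at rate $1-\nu$. We start it in its stationary law $\pi$, which is geometric with $\pi(0)=(1-2\nu)/(1-\nu)\ge\varepsilon/2$. This chain is reversible, with spectral gap $(\sqrt{1-\nu}-\sqrt\nu)^2>0$ [Karlin and McGregor, 1958].

For an integer $t\ge0$, let $Y_t$ be $Q(t)$ plus the number of arrivals in $(t,t+1]$. As the sum of a geometric and a Poisson variable, $Y_t$ has an exponential tail.

**Lemma 9.** *There is a constant $\kappa<1$ such that $\Pr(Y_t>0\text{ for all }t\in J)\le\kappa^{|J|}$ for every finite set $J$ of nonnegative integers.*

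*Proof.* Let $P$ be the time-one transition operator on $\ell^2(\pi)$. The probability of moving from $i$ to $i'$ with $Y_t>0$ is
$$K(i,i')=P(i,i')-e^{-\nu}\mathbf 1[i=i'=0].$$
By the spectral gap, there is a constant $\gamma>0$ such that every unit vector $f$ satisfies
$$\langle f,Kf\rangle\le1-\gamma\operatorname{Var}_\pi f-e^{-\nu}\pi(0)f(0)^2.$$
On the other hand, $\pi(0)(f(0)-\mathrm E_\pi f)^2\le\operatorname{Var}_\pi f$ gives
$$1=\operatorname{Var}_\pi f+(\mathrm E_\pi f)^2\le\big(1+2/\pi(0)\big)\operatorname{Var}_\pi f+2f(0)^2.$$
So $\langle f,Kf\rangle\le\kappa$ for a constant $\kappa<1$. Since $K$ is self-adjoint and has nonnegative entries, $\|K\|\le\kappa$. The probability in the lemma is $\langle\mathbf 1,A_0A_1\cdots A_{\max J}\mathbf 1\rangle$, where $A_t=K$ for $t\in J$ and $A_t=P$ otherwise. □

**Lemma 10.** *For mCOCZ, let $w$ be regular, and let $v$ and $S$ have the properties in Lemma 6. With $k=|S|$, we have $\tau(w)\ge e^{\varepsilon k/32}$ w.h.p.*

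*Proof.* For $j\in S$, write $\omega_j=w_{2j-1}$ and $d_j=v/\omega_j$. Since $\beta=1/2$, the integer $d_j$ is at most $v/X\le(1-\varepsilon)L/2$. Put $B=\lfloor\nu L\rfloor$, so that
$$B-d_j\ge\varepsilon L/4-1. \tag{5}$$
Let the generations take place at the points of a Poisson process of rate $m$. Each bit is then chosen at rate $1/L$, independently of the other bits, and each component is chosen at rate one.

*Step 1: the initial phase.* By (R2), both weights of a component in $S$ are at most $(1+6\varepsilon)s/2$. By (R1), this is at most $\frac23w_{\max}$, where $w_{\max}=\max_iw_i$. While $a_0\ge2L$, the weighted deficits of these components are at most
$$\tfrac23w_{\max}(a_0+L)\le w_{\max}a_0.$$
So they do not affect $g$, and all flips in them are accepted.

Initially $a_0>2L$ w.h.p. Call the moment at which $a_0$ reaches $2L$ time $0$. This moment is determined by the cooperative bits alone, so the components in $S$ are still uniform then. By Hoeffding's inequality, w.h.p. $a_j(0)\ge B$ for all $j\in S$. We condition on any such state.

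Put $t_0=\lceil2L\ln n\rceil$. Then $\Pr(a_0(t_0)>0)\le2Le^{-t_0/L}=o(1)$.

*Step 2: coupling with queues.* For $j\in S$, define the current cap on $a_j$ and its truncated running minimum by
$$c_j(t)=\lfloor g(t)/\omega_j\rfloor-a_0(t),\qquad b_j(t)=\min\Big\{B,\ \min_{0\le t'\le t}c_j(t')\Big\}.$$
We always have $a_j\le c_j$, so $b_j(0)=B$ and $b_j\ge0$. A mutation that increases $a_j$ is accepted whenever $a_j<c_j$.

Each time component $j$ is chosen, draw a uniform $U\in[0,1]$. The mutation flips a 0-bit of the component if $U<a_j/L$, and a 1-bit otherwise. The queue $Q_j$ increases if $U<\nu$, and otherwise decreases unless it is empty. With independent stationary initial values, the $Q_j$ are independent queues. We claim that at all times
$$b_j-a_j\le Q_j. \tag{6}$$

This holds at time $0$, and $b_j$ never increases. It remains to check the times at which component $j$ is chosen.

- If $a_j>b_j$, the left side of (6) is at most zero afterwards.
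- If $a_j\le b_j$ and $U<\nu$, the left side grows by at most one and $Q_j$ grows by one.
- If $a_j\le b_j$ and $U\ge\nu$, then $U\ge a_j/L$, so the mutation tries to increase $a_j$. If $a_j=b_j$, the left side stays at most zero. If $a_j<b_j$, the mutation is accepted and the left side falls by at least one.

This proves (6).

Let $Y_{j,t}$ be the variable $Y_t$ of the queue $Q_j$. The value $\min\{a_j,B\}$ can fall only at arrivals of $Q_j$. By (6), we thus have $c_j\ge a_j\ge b_j(t)-Y_{j,t}$ throughout $[t,t+1]$. Consequently,
$$b_j(t)-b_j(t+1)\le Y_{j,t}. \tag{7}$$

*Step 3: most caps fall little before time $t_0$.* For a run with $a_0(t_0)=0$, call the sequence of vectors $b(1),\dots,b(t_0)$ its *schedule*. We first count the possible schedules.

For $1\le r\le2L$, let $g_r$ be the last value of $g$ while $a_0=r$. Since $g$ takes at most $n^3$ values, there are at most $n^{6L}$ sequences $(g_r)$. Fix one. Because $g$ never increases, at a time with $a_0=r$ and fitness $g$ we have
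$$b_j=\min\Big\{B,\ \min_{r<r'\le 2L}\big(\lfloor g_{r'}/\omega_j\rfloor-r'\big),\ \lfloor g/\omega_j\rfloor-r\Big\}.$$
Here $g\ge g_r$ if $r\ge1$. Over all such pairs $(r,g)$, these vectors form a chain in the coordinatewise order. Each of them is therefore determined by its coordinate sum.

Along a schedule, the sums are nonincreasing and lie in $\{0,\dots,kL\}$. So the number of schedules is at most
$$n^{6L}\binom{kL+t_0}{t_0}\le n^{6L}\big(e(k+1)\big)^{t_0}=\exp\big(O(L\ln n\ln m)\big).$$

Call a pair $(j,t)$ with $0\le t<t_0$ a *drop* if $b_j(t+1)<b_j(t)$. Let $N=L\ln n\ln^2m$. By (7), Lemma 9 and independence, a fixed schedule with at least $N$ drops occurs with probability at most $\kappa^N$. A union bound over the schedules shows that w.h.p. there are fewer than $N$ drops. In that case (7) gives
$$\sum_{j\in S}\big(B-b_j(t_0)\big)\le N\ln^2m+\sum_{j\in S}\sum_{t<t_0}Y_{j,t}\,\mathbf 1[Y_{j,t}>\ln^2m].$$

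The first term is $o(kL)$, because $k\ge M^{\delta/3}\ln n$. The second has expectation at most $kt_0e^{-\Omega(\ln^2m)}=o(kL)$, because $\ln n\le m$. By Markov's inequality, the left side is $o(kL)$ w.h.p. By (5), the set
$$S'=\{j\in S:\ b_j(t_0)\ge d_j\}$$
then contains all but $o(k)$ elements of $S$.

*Step 4: the hard level.* Suppose that $a_0(t_0)=0$ and $|S\setminus S'|=o(k)$. Since $S'$ is nonempty, $g(t_0)\ge v>v^*$. After time $t_0$, and as long as $g\ge v$, we have $c_j\ge d_j$ and hence $b_j\ge d_j$ for all $j\in S'$.

A solution with $g<v$ has $a_j<d_j$ for all $j\in S$, and a generation changes at most one component. Just before $g$ falls below $v$, inequality (6) therefore gives $Q_j>0$ for all but at most one $j\in S'$. At that moment fewer than $\varepsilon k/4$ queues are empty.

We bound the probability of this last event without conditioning on the events of Step 3. Each generation preserves the product law $\pi^{\otimes k}$ of the queues. After any fixed number of generations, the number of empty queues is thus binomial with mean at least $\varepsilon k/2$. It is below $\varepsilon k/4$ with probability at most $e^{-\varepsilon k/16}$. A union bound over the first $e^{\varepsilon k/32}$ generations after time $0$ completes the proof. □

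We can now state the second threshold.

**Theorem 2.** *Consider Algorithm 1 on mCOCZ, and assume (1) with $\alpha=1/2$.*

1. *If $\ln(H/m)\le(1-\delta)\Lambda$, then for a $1-o(1)$ fraction of $w\in\mathcal W$ we have $\tau(w)\ge n^{M^{\delta/4}}$ w.h.p.*
2. *If $\ln(H/m)\ge(1+\delta)\Lambda$, then for a $1-o(1)$ fraction of $w\in\mathcal W$ we have $\mathrm E\,\tau(w)\le n^{2+o(1)}$.*

*Proof.* Part 1 follows from Lemmas 4, 6 and 10, since $\varepsilon M^{\delta/3}/32\ge M^{\delta/4}$. Part 2 follows from Lemmas 4, 5 and 8. □

### 3.5 Analysis on Prime Weights

By Lemma 3, a uniform $w\in\mathcal W$ has two equal entries with probability $O(m^2p)=O(m^3/H)$. If $m$ is polylogarithmic in $n$ and satisfies (1), then $\Lambda/\ln m\to\infty$. For $H=m^C$ with any constant $C\ge4$, almost every vector then has distinct entries and is hard. By contrast, a smaller denominator suffices if the entries are distinct primes.

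**Theorem 3.** *Consider either problem under (1). For every regular $w\in\mathcal W$, there is a vector $\tilde w$ of distinct primes with sum $\tilde H=(1+o(1))m^2\ln^2m$ such that*
$$\|\tilde w/\tilde H-w/H\|_1=o(1)\qquad\text{and}\qquad \mathrm E\,\tau(\tilde w)\le n^{2+o(1)}.$$

*Proof.* Let $\lambda=w/H$, and let $r_i\in\{1,\dots,m\}$ be the position of $w_i$ in a nondecreasing ordering of the weights. Let $\tilde w_i$ be the $N_i$-th prime, where
$$N_i=\lceil\lambda_im^2\ln m\rceil+m+r_i.$$
These indices are distinct, and (R2) gives $m\le N_i=O(m\ln^2m)$. By the prime number theorem, $\tilde w_i=(1+o(1))N_i\ln m$ uniformly in $i$. This gives the stated value of $\tilde H$, and
$$\tilde w_i/\tilde H=(1+o(1))\lambda_i+O\big(1/(m\ln m)\big).$$
The bound on the distance follows by summation.

The additive error is negligible compared with $s/H\ge\ln m/(2m)$. As in Lemma 4, (R2) and (R3) therefore show that the optimal value for $\tilde w$ is at least $\frac L5\max_i\tilde w_i$.

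If $v=\tilde w_id$ with $d\le L$, then all other primes tied at $v$ divide $d$. Hence $m^{k(v)-1}\le L$, and so $k(v)=o(\ln n)$. Lemmas 7 and 8 give the runtime bound. □

## 4 Conclusions

This paper determines, up to a factor $1+o(1)$ in $\ln(H/m)$, the lattice resolution at which typical TCH subproblems of mLOTZ and mCOCZ change from super-polynomial runtime to expected runtime at most $n^{2+o(1)}$. The threshold combines the number of objectives that constrain the search, about $m^{3/4}$ or $m^{1/2}$, with the density of smooth numbers. Two nearby weight vectors can thus have very different runtimes, and the divisibility of the weights matters as well as their spacing.

The results are asymptotic. They assume (1), positive weights, the ideal reference point, one-bit mutation and neighbor size one. We leave open how solution exchange between neighboring subproblems affects the threshold.
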